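\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{netthm}{The $\epsilon$-net theorem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof That Approximable Functions\\ Are Learnable from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Vitercik, and White proved that if a set function is within a factor $\alpha$ of a power of a linear function, then one can learn, from comparisons alone, to order most pairs of sets whose values are a factor $\alpha$ apart. We give a simpler proof. The learner sorts its sample, fits one halfspace per example, and scores a new set by binary search. The analysis is one application of the $\epsilon$-net theorem and one union bound, and it lowers the sample complexity from $\tilde O(n/\epsilon^3)$ to $\tilde O(n/\epsilon)$. We also give a separate short proof that the original algorithm is correct.
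\end{abstract}

\section{Introduction}

A shopper who cannot put a price on a basket of goods can usually still choose between two baskets. Balcan, Vitercik, and White~\cite{BVW} asked when such choices reveal enough about a valuation $f:2^{[n]}\to\R$ to predict future choices. Their main theorem gives a general answer: it suffices that some power of a linear function approximate $f$ within a factor $\alpha$, provided that we only ask about pairs whose values are a factor $\alpha$ apart. Their multiplicative guarantees for submodular, XOS, and subadditive valuations all follow from it.

The difficulty is that a comparison does not say how far apart two values are. The linear function explains the comparisons between distant values, the other comparisons may be arbitrary, and the learner is not told which are which. In this paper, we show that a binary search overcomes this difficulty.

\subsection{Our Results}

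In Section~\ref{sec:search}, we prove that every $\alpha$-approximable class is comparator-learnable with separation $\alpha$, under every distribution, in polynomial time, and from $\tilde O(n/\epsilon)$ examples. This is the conclusion of \cite[Theorem~1]{BVW}, where $\tilde O(n/\epsilon^3)$ examples are used. Our comparator comes from a numerical score, so its predictions are also transitive. The hypothesis is unchanged, so the applications in \cite[Corollary~1]{BVW} inherit both improvements.

The theorem in \cite{BVW} also names a particular learner, which we call the \emph{landmark algorithm}. To cover that part of the statement, we prove in Section~\ref{sec:landmarks} that the landmark algorithm is correct, and that $\tilde O(n/\epsilon^2)$ examples suffice for it. The two sections are independent, and either one proves learnability.

\subsection{Our Techniques}

The original proof trains a separator for every pair of ``landmark'' examples and prunes the pairs that are not minimal. It then cuts the range of $f$ into buckets of equal mass, classifies pairs of buckets as close, far, or in conflict, and counts the conflicts. A separate VC argument on a second sample controls the separators.

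Section~\ref{sec:search} needs no landmark pairs, pruning, buckets, or second sample. For each sampled value $t$, we learn a halfspace that rejects values at most $t$ and accepts values above $\alpha t$. Two values that are a factor $\alpha$ apart cannot both lie in $(t,\alpha t]$, so the halfspace cannot reverse them unless it makes an ordinary classification error. To bound the effect of such errors, we use the independence of the two test sets. Once one of them is fixed, so is its search path, and the other only has to avoid logarithmically many regions that the sample missed. In Section~\ref{sec:landmarks}, fixing one test set at a time likewise replaces the bucket argument.

\subsection{Related Work}

The closest work is \cite{BVW}, which contains the only earlier proof of the theorem that we know. We keep three of its ideas: approximability yields halfspaces that separate low values from high ones, a sorted sample can stand in for numerical thresholds, and the learner should prefer the tightest separation it can find. For learning from numerical values, Balcan and Harvey~\cite{BH} had earlier used a reduction to halfspaces, based on the approximation theorem of Goemans et al.~\cite{GHIM}. When $f$ is exactly linear, a single halfspace on differences of examples suffices; see Ge, Juba, and Vorobeychik~\cite{GJV}.

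The other ingredients also have precedents. Training one classifier per threshold is standard in ordinal classification~\cite{FH,LL}. Predicting by descending a balanced tree of classifiers is a well-known multiclass reduction; see Beygelzimer, Langford, and Ravikumar~\cite{BLR}. Charging a misordered pair to the pivot that splits it is familiar from Ailon and Mohri's analysis of ranking by QuickSort~\cite{AM}. Our proofs use no result from these papers.

\section{Preliminaries}

\subsection{Combinatorial Functions}

Write $\chi(S)\in\{0,1\}^n$ for the indicator vector of $S\subseteq[n]$. A \emph{halfspace} is a family $\{S:\vec w\cdot\chi(S)>\theta\}$. Since the domain is finite, we can always choose $\theta$ so that no set lies on the boundary. In particular, complements of halfspaces are halfspaces, as are the empty family and the whole domain.

\begin{definition}[\cite{BVW}]\label{def:approx}
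Let $\alpha=\alpha(n)\ge1$. A class $\F$ is \emph{$\alpha$-approximable} if, for some exponent $p$, every $f\in\F$ has a vector $\vec w_f\in\R^n$ with
\[
f(S)\le(\vec w_f\cdot\chi(S))^p\le\alpha f(S)\qquad\text{for all }S\subseteq[n].
\]
\end{definition}

As in \cite{BVW}, the map $x\mapsto x^p$ is understood to be monotone on the values of $\vec w_f\cdot\chi$.\footnote{This is automatic when $\vec w_f\ge0$. If one also admits even powers of a linear function that changes sign, our proofs apply with halfspaces over the $n^2$ features $\chi(S)_i\chi(S)_j$.} Then $\{S:(\vec w_f\cdot\chi(S))^p>\alpha t\}$ is a halfspace, which shows that for every $t\in\R$,
\begin{equation}\label{eq:sep}
\text{some halfspace contains every $S$ with $f(S)>\alpha t$ and no $S$ with $f(S)\le t$.}
\end{equation}

\subsection{Learning Model}

The learner receives independent examples from an unknown distribution $\D$ on $2^{[n]}$, and may ask an oracle whether $f(S)\le f(S')$. It outputs a \emph{comparator} $g$ with values in $\{0,1\}$, where $g(S,S')=1$ is the prediction that $f(S)<f(S')$. We say that $g$ is \emph{correct} on $(S,S')$ if
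\begin{align}
\alpha f(S)\le f(S')&\implies g(S',S)=0,\quad\text{and}\label{eq:weak}\\
\alpha f(S)< f(S')&\implies g(S,S')=1.\label{eq:strict}
\end{align}
The \emph{error} of $g$ is the probability that it is not correct on independent $S,S'\sim\D$.

\begin{definition}
A class $\F$ is \emph{comparator-learnable with separation $\alpha$} if there is a learner that, for all $f\in\F$, all $\D$, and all $\epsilon,\delta\in(0,1)$, uses $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples and, with probability at least $1-\delta$, outputs a comparator of error at most $\epsilon$.
\end{definition}

The definition in \cite{BVW} explicitly asks only for \eqref{eq:weak}, that $g$ not predict the wrong order. We add \eqref{eq:strict}, that it predict the right one, to exclude a comparator that never commits. We may assume $\epsilon,\delta\le1/2$, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$, and $1/\delta$. Like \cite{BVW}, we use the basic sampling bound of VC theory~\cite{HW,BEHW}.

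\begin{netthm}
Fix a class of subsets of a finite domain with VC dimension at most $v$, where $v\ge1$, and draw $N\ge2$ independent examples from $\D$. With probability at least $1-\delta$, every member of the class that contains no example has mass $O\big((v\log N+\log(1/\delta))/N\big)$, where the implied constant is absolute.
\end{netthm}

For the fixed target $f$, a \emph{cell} is a family $\{S\in H:f(S)\in I\}$, where $H$ is a halfspace and $I\subseteq\R$ is an interval. Intervals have VC dimension $2$ and halfspaces at most $n+1$. By Sauer's lemma, cells therefore cut out at most $(k+1)^2(ek/(n+1))^{n+1}$ subsets of any $k>n$ points. This is less than $2^k$ once $k/n$ exceeds a constant, so cells have VC dimension $O(n)$.

\section{Learning with Comparisons by Binary Search}\label{sec:search}

\noindent\textbf{High Level Description of the Algorithm and Analysis.}
For each sampled value $t$, we would like a halfspace that behaves on the sample as in \eqref{eq:sep}. Comparisons identify the examples of value at most $t$. They do not identify the examples of value above $\alpha t$, but those form a suffix of the sorted sample, so we simply accept the longest suffix we can. To score a new set, we insert it into the sorted sample by binary search, letting the halfspaces answer in place of the oracle.

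\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$N$ examples drawn from $\D$, and a comparison oracle}
\KwOut{A comparator $g$}
\begin{minipage}{0.92\linewidth}
\begin{enumerate}
\item Sort the examples so that $f(S_1)\le\dots\le f(S_N)$.
\item For each $i$, among the halfspaces containing no example of value at most $f(S_i)$, let $H_i$ be one that contains the longest (possibly empty) suffix of $S_1,\dots,S_N$.
\item Define the score $s(S)$ as follows. Start with $(a,b)=(0,N+1)$. While $b-a>1$, \emph{probe} $i=\lfloor(a+b)/2\rfloor$: set $a=i$ if $S\in H_i$, and $b=i$ otherwise. Return $a$.
\item Let $g(S,S')=1$ if $s(S)<s(S')$, and $g(S,S')=0$ otherwise.
\end{enumerate}
\end{minipage}
\caption{Comparator-learning by binary search.}\label{alg:search}
\end{algorithm}

Sorting the examples and detecting ties takes $O(N\log N)$ comparisons. Step~2 takes at most $N^2$ linear programs with coefficients in $\{0,\pm1\}$, one for each index and suffix. Thus the algorithm runs in polynomial time.

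\begin{theorem}\label{thm:main}
Every $\alpha$-approximable class is comparator-learnable with separation $\alpha$, by Algorithm~\ref{alg:search} with $N=\tilde O(n/\epsilon)$ examples.
\end{theorem}

\begin{proof}
Let $t_i=f(S_i)$, with $t_0=-\infty$ and $t_{N+1}=\infty$. For $1\le i\le N$ and $0\le k\le N$, define
\[
A_i=\{S\in H_i: f(S)\le t_i\},\quad
B_i=\{S\notin H_i: f(S)>\alpha t_i\},\quad
G_k=\{S: t_k<f(S)<t_{k+1}\}.
\]
By Claim~\ref{claim:light} below, with probability at least $1-\delta$ each of these has mass at most $\eta$, where $\eta=O((n\log N+\log(1/\delta))/N)$. Fix such a sample.

Draw $S,S'\sim\D$. Each search makes at most $d=\lceil\log_2(N+1)\rceil$ probes, and each of the two sets is independent of the other's search. So, except with probability $(2d+1)\eta$,
\[
S\notin A_i\text{ for all $i$ probed by }S',\qquad
S'\notin B_i\text{ for all $i$ probed by }S,\qquad
S\notin G_{s(S')}.
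\]
We show that $g$ is then correct on $(S,S')$. At every index $i$ probed by both searches,
\begin{equation}\label{eq:probe}
S\in H_i\implies f(S)>t_i,\qquad\qquad S'\notin H_i\implies f(S')\le\alpha t_i.
\end{equation}

If $s(S)>s(S')$, the searches part at an index $i$ with $S\in H_i$ and $S'\notin H_i$. By \eqref{eq:probe}, $f(S')\le\alpha t_i<\alpha f(S)$. This proves \eqref{eq:weak}.

If $s(S)=s(S')=k$, both searches end at $(k,k+1)$. Applying \eqref{eq:probe} at $k$ and at $k+1$ gives $f(S)>t_k$ and $f(S')\le\alpha t_{k+1}$; at the unprobed endpoints $0$ and $N+1$ these inequalities are trivial. Since $S\notin G_k$, we have $f(S)\ge t_{k+1}$, and so $f(S')\le\alpha f(S)$. Together with the previous case, this proves \eqref{eq:strict}.

The error is therefore at most $(2d+1)\eta$, which is at most $\epsilon$ for a suitable $N=\tilde O(n/\epsilon)$.
\end{proof}

\begin{claim}\label{claim:light}
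With probability at least $1-\delta$, every $A_i$, $B_i$, and $G_k$ has mass $O((n\log N+\log(1/\delta))/N)$.
\end{claim}

\begin{proof}
All of them are cells, so by the $\epsilon$-net theorem it suffices to check that they contain no example. For $A_i$ and $G_k$ this holds by construction. The examples of value above $\alpha t_i$ form a suffix, and by \eqref{eq:sep} some candidate in Step~2 contains this suffix. Hence $H_i$ contains it too, and $B_i$ contains no example.
\end{proof}

\section{Analysis of the Landmark Algorithm}\label{sec:landmarks}

We now turn to Algorithm~1 of \cite{BVW}. It splits its examples into a training sample and $m$ \emph{landmarks}. In this section, $t_1\le\dots\le t_m$ denote the landmark values, with $t_0=-\infty$ and $t_{m+1}=\infty$. A pair $i<j$ is \emph{feasible} if some function $\ell_{ij}(S)=\vec w_{ij}\cdot\chi(S)-\theta_{ij}$ is negative on the training examples with $f(S)\le t_i$ and positive on those with $f(S)\ge t_j$.\footnote{Step~4 of the algorithm in \cite{BVW} is printed with $f(S)<t_i$ and $f(S)>t_j$. We use weak inequalities, as do Step~3 and Claim~2 of that paper. They are needed when values tie: if $f$ takes only two values, the strict constraints can always be met by a constant $\ell_{ij}$.} The algorithm keeps the set $R$ of feasible pairs whose intervals $[i,j]$ are minimal under inclusion, with one such function for each. It sets $g(S,S')=1$ exactly when $\ell_{ij}(S)<0<\ell_{ij}(S')$ for some $(i,j)\in R$. As in \cite[Claim~1]{BVW}, we take $m$ to be a sufficiently large constant times $\frac1\epsilon\log\frac1{\epsilon\delta}$.

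\begin{theorem}\label{thm:landmarks}
The landmark algorithm comparator-learns every $\alpha$-approximable class with separation $\alpha$. A training sample of size $\tilde O(n/\epsilon^2)$, or any larger size, suffices.
\end{theorem}

\begin{proof}
Apply the $\epsilon$-net theorem, with confidence parameter $\delta/2$, to intervals and the landmark values, and again to cells and the training sample. With probability at least $1-\delta$, every \emph{gap} $\{S:t_k<f(S)<t_{k+1}\}$ has mass at most $\epsilon/4$, and for every $(i,j)\in R$ the two cells
\[
\{S:f(S)\le t_i,\ \ell_{ij}(S)\ge0\}\qquad\text{and}\qquad\{S:f(S)\ge t_j,\ \ell_{ij}(S)\le0\}
\]
have mass at most $\epsilon/(8m)$ each. Fix such a sample. No two minimal pairs share a first index, so $|R|\le m$.

Draw $S,S'\sim\D$. Except with probability $\epsilon/2$, neither lies in any of these cells. Round $f(S)$ up to the least value $t_a\ge f(S)$, and round $f(S')$ down to the greatest value $t_b\le f(S')$. By Claim~\ref{claim:round} below, except with probability $\epsilon/2$, comparing $\alpha t_a$ with $t_b$ has the same outcome ($<$, $=$, or $>$) as comparing $\alpha f(S)$ with $f(S')$. We show that $g$ is correct outside these two events.

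Suppose $\alpha f(S)\le f(S')$, so that $\alpha t_a\le t_b$ and both are finite. Any landmarks with $\alpha t_i<t_j$ form a feasible pair, by \eqref{eq:sep}; here $i<j$ because $t_i\le\alpha t_i$ by Definition~\ref{def:approx}. If some $(i,j)\in R$ had $\ell_{ij}(S')<0<\ell_{ij}(S)$, then $t_i<f(S)$ and $f(S')<t_j$, so
\[
\alpha t_i<\alpha t_a\le t_b<t_j.
\]
Then $(i,b)$ would be feasible with $b<j$, contradicting minimality. This proves \eqref{eq:weak}.

If moreover $\alpha f(S)<f(S')$, then $\alpha t_a<t_b$, so $(a,b)$ is feasible and encloses some $(i,j)\in R$. Since $f(S)\le t_i$ and $t_j\le f(S')$, we get $\ell_{ij}(S)<0<\ell_{ij}(S')$. This proves \eqref{eq:strict}.
\end{proof}

\begin{claim}\label{claim:round}
If every gap has mass at most $\epsilon/4$, then rounding $f(S)$ up and $f(S')$ down changes the outcome of comparing $\alpha f(S)$ with $f(S')$ with probability at most $\epsilon/2$.
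\end{claim}

\begin{proof}
Fix a threshold $\tau$. Rounding $x$ up can change its comparison with $\tau$ only if $t_k<x<t_{k+1}$ and $t_k<\tau\le t_{k+1}$ for some $k$, and $\tau$ determines this $k$. Symmetrically, rounding down can matter in at most one gap. Now round the two values in turn. First condition on $S'$ and round $f(S)$, with $\tau=f(S')/\alpha$. Then condition on $S$ and round $f(S')$, with $\tau=\alpha t_a$. Each step changes the outcome with probability at most $\epsilon/4$.
\end{proof}

\section{Conclusion}

Comparator-learning an approximable class takes one halfspace per example and a binary search. The error bound in Theorem~\ref{thm:main} uses only property~\eqref{eq:sep} and the VC dimension of halfspaces; linear programming is what makes the learner efficient. We have not tried to optimize the logarithmic factors, and it would be interesting to know whether an equally simple learner needs only $O((n+\log(1/\delta))/\epsilon)$ examples.

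\end{document}
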